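# THE OPTIMAL CONVERGENCE RADIUS OF NEWTON'S METHOD FOR $C^2$ MAPPINGS ON TWO-STEP NILPOTENT LIE GROUPS, AND EXTENSIONS TO HIGHER STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a $C^1$ mapping from a Lie group to its Lie algebra, which carries a norm with $\|[U,V]\|\le\mu\|U\|\|V\|$. Assume the radius Lipschitz condition, with a nondecreasing average $L$, around a nondegenerate zero of $f$. We obtain a convergence radius $\rho_c$ of Newton's method for nilpotent groups of step at most $c$, and a radius $\rho_\infty>0$ for arbitrary Lie groups. In the setting of Dali and Guediri ($c=2$, $\mu=1$), our radius is strictly larger than theirs for every $L$. As a bound over all groups and norms in the class, $\rho_2$ is optimal when $\mu\le 2L(0+)$. Such a $\mu$ is always available if $f$ is $C^2$ and the algebra is nonabelian. For $3\le c\le\infty$, the radius $\rho_c$ is optimal when $\mu\le\frac32L(0+)$. In particular, for $C^2$ mappings and constant $L$, the best radius valid for all two-step groups and all norms is $(\sqrt{17}-3)/(2L)$.

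**Keywords.** Campbell–Hausdorff–Baker formula; Lipschitz condition; Newton's method; Nilpotent Lie group; Optimal convergence radius.

## 1. Introduction

Newton's method on Lie groups was developed by Mahony [1] for eigenvalue problems, and by Owren and Welfert [2] for the equations that arise in implicit integrators. For a mapping $f$ from a Lie group $N$ to its Lie algebra $\mathcal N$, the iteration of [2] is
$$x_{k+1}=x_k\exp\big(-\mathrm df_{x_k}^{-1}f(x_k)\big),\qquad k=0,1,\dots. \tag{1.1}$$
A basic question is how far from a zero of $f$ one may start.

In Banach spaces the answer is known. For a Lipschitz constant $L$, the optimal radius is $2/(3L)$; see Traub and Woźniakowski [3]. Wang [4] found the optimal radius under the radius Lipschitz condition with $L$ average, which controls the derivative only along rays issuing from the zero.

On Lie groups, convergence balls were obtained by Wang and Li [5] under a Lipschitz condition, and by Li, Wang and Dedieu [6] under the $\gamma$-condition. Further estimates are due to He, Wang and Yao [7] and to Argyros and Hilout [8]. Dali, Li and Wang [9] treated the Heisenberg group. The work closest to ours is that of Dali and Guediri [10], who considered all simply connected two-step nilpotent groups. Under the radius Lipschitz condition, their main theorem [10, Theorem 3.1] gives quadratic convergence up to the radius $r_1$ at which
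$$q(t)=\frac{\frac1t\int_0^tsL(s)\,\mathrm ds}{1-\int_0^tL(s)\,\mathrm ds-\frac12\int_0^tL(s)(t-s)\,\mathrm ds-\frac t2} \tag{1.2}$$
first equals $1$. Their proof uses $\|[U,V]\|\le\|U\|\|V\|$, and they do not address optimality.

Our aim is to find the best radius in this theorem. Let $\|[U,V]\|\le\mu\|U\|\|V\|$, let $L$ be nondecreasing, and put $L_0=L(0+)$. For two-step groups we prove convergence up to the root $\rho_2$ of
$$\Big(1+\frac{\mu t}2\Big)\frac{\frac1t\int_0^tsL(s)\,\mathrm ds}{1-\int_0^tL(s)\,\mathrm ds}=1. \tag{1.3}$$
When $\mu\le2L_0$, smooth examples on the three-dimensional Heisenberg group show that $\rho_2$ cannot be increased. We also show that, for a $C^2$ mapping, the Lipschitz condition itself forces $\|[U,V]\|\le2L_0\|U\|\|V\|$. This settles the problem for $C^2$ mappings.

Two extensions follow from the same approach. First, we obtain a radius for each nilpotency step and one for arbitrary Lie groups; these are optimal when $\mu\le\frac32L_0$. Second, on two-step groups we bound the errors by a second-order recursion. When $\mu\le\frac23L_0$, it gives the exact worst-case error at every iteration. It then also gives the optimal ball of initial points when the Lipschitz condition is known on a larger ball.

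Throughout, "optimal" refers to the class of all groups of the given step and all norms obeying the given bracket bound. Our extremal norms are of $\ell^1$ type. For one particular norm, such as a Euclidean norm, a larger radius is not excluded.

Section 2 contains the estimates we need for the Campbell–Hausdorff–Baker series. The convergence theorems are proved in Section 3, and their optimality in Section 4. Section 5 treats the classical Lipschitz condition, the $\gamma$-condition and approximate zeros.

## 2. Preliminaries

Let $N$ be a finite-dimensional real Lie group. Its Lie algebra $\mathcal N$ carries an arbitrary norm, and $\mu>0$ is any number such that
$$\|[U,V]\|\le\mu\|U\|\|V\|,\qquad U,V\in\mathcal N. \tag{2.1}$$
We say that $N$ has *step at most $c$* if all brackets of more than $c$ elements of $\mathcal N$ vanish. The value $c=\infty$ is allowed and imposes no restriction. For a $C^1$ mapping $f:N\to\mathcal N$ and $x\in N$, put
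$$\mathrm df_x(W)=\frac{\mathrm d}{\mathrm d\tau}\Big|_{\tau=0}f(x\exp\tau W),\qquad C_r(x)=\{x\exp U:\|U\|<r\}.$$

We use the standard formula for the differential of $\exp$ (see [11]) in the form
$$\frac{\mathrm d}{\mathrm d\tau}\Big|_{\tau=0}\log(\exp U\exp\tau W)=J(U)W,\qquad J(U)=\sum_{n\ge0}\beta_n\operatorname{ad}_U^n, \tag{2.2}$$
where $\sum\beta_nz^n=z/(1-e^{-z})$. It holds for small $U$, and for all $U$ if $N$ is connected, simply connected and nilpotent. In both cases $J(U)$ is invertible and $J(U)U=U$. The coefficients satisfy $\beta_0=1$, $\beta_1=\frac12$, $\beta_2=\frac1{12}$, $\beta_3=0$, and $|\beta_n|\le4\cdot6^{-n}$ for $n\ge2$. In particular, $|\beta_n|\le2^{-n}$ for all $n$.

Let $\mathcal F_d$ be the free nilpotent Lie algebra of step $d<\infty$ on two generators $X,Y$. For $\nu>0$, define
$$\|W\|_\nu=\min\Big\{\sum_w|a_w|\,\nu^{|w|-1}:\ W=\sum_wa_ww\Big\},$$
where $w$ runs over the bracket monomials of length $|w|\le d$. Up to scaling, this is the Lie $\ell^1$ norm used by Lakos [12] in the study of the Magnus expansion. It satisfies (2.1) with constant $\nu$. Since every monomial is homogeneous in $X$ and in $Y$, the norm of an element is the sum of the norms of its bihomogeneous components. For $d=2$ we obtain the Heisenberg algebra $[X,Y]=\nu Z$, with the $\ell^1$ norm in the basis $X,Y,Z$.

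The series relevant to Newton's method is
$$H(X,Y)=\log\big(\exp X\exp(Y-X)\big)=\sum_{i\ge0,\ j\ge1}H_{ij}(X,Y),$$
where $H_{ij}$ has degree $i$ in $X$ and degree $j$ in $Y$. There are no terms with $j=0$, because $H(X,0)=0$. The series begins
$$H(X,Y)=Y+\tfrac12[X,Y]+\tfrac16[X,[X,Y]]-\tfrac1{12}[Y,[X,Y]]+\cdots.$$
Put $b_{ij}=\|H_{ij}\|_1$, computed in any $\mathcal F_d$ with $d\ge i+j$, and define
$$\Theta_c(t,h)=\sum_{i+j\le c}b_{ij}\,\mu^{i+j-1}t^ih^j,\qquad t,h\ge0.$$
Thus
$$\Theta_1=h,\qquad\Theta_2=h\Big(1+\frac{\mu t}2\Big),\qquad\Theta_3=h\Big(1+\frac{\mu t}2+\frac{\mu^2t^2}6+\frac{\mu^2th}{12}\Big).$$
By additivity of the norm over bidegrees,
$$\|H(tX,hY)\|_\mu=\Theta_d(t,h)\quad\text{in }\mathcal F_d. \tag{2.3}$$

**Lemma 2.1.** *Let $N$ have step at most $c\le\infty$, and let $U,E\in\mathcal N$ satisfy $\Theta_c(\|U\|,\|E\|)<\infty$. Then*
$$\exp U\exp(E-U)=\exp H(U,E),\qquad\|H(U,E)\|\le\Theta_c(\|U\|,\|E\|).$$

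*Proof.* Applying (2.1) to a minimal representation of $H_{ij}$ gives
$$\|H_{ij}(U,E)\|\le b_{ij}\mu^{i+j-1}\|U\|^i\|E\|^j.$$
This proves the inequality. It also shows that $\tau\mapsto H(\tau U,\tau E)$ is analytic on $(-1,1)$ and continuous on $[-1,1]$. The curves $\exp(\tau U)\exp(\tau(E-U))$ and $\exp H(\tau U,\tau E)$ agree for small $\tau$ by the Campbell–Hausdorff–Baker formula. By analyticity and continuity, they agree at $\tau=1$. □

The next lemma is a simple form of the usual majorant argument for the Magnus expansion; see [12] and the references there.

**Lemma 2.2.** *Let $t>0$ and $h\ge0$. If $\sigma:=(e^{\mu t}-1)h/t<1$, then*
$$\Theta_\infty(t,h)\le\frac2\mu\big(1-\sqrt{1-\sigma}\big).$$

*Proof.* Work in $(\mathcal F_d,\|\cdot\|_\mu)$, and put $\Omega(\tau)=H(\tau tX,\tau hY)$ and $w=\|\Omega\|_\mu$. The right logarithmic derivative of $\exp\Omega(\tau)$ is $e^{\tau t\operatorname{ad}_X}hY$. Hence $\Omega'=J(-\Omega)e^{\tau t\operatorname{ad}_X}hY$. As long as $w<2/\mu$, the bound $|\beta_n|\le2^{-n}$ gives
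$$(1-\mu w/2)\,w'\le he^{\mu t\tau}\quad\text{almost everywhere}.$$
Integration yields $\mu w-\mu^2w^2/4\le\sigma<1$ for $\tau\le1$. So $w$ does not reach $2/\mu$ on $[0,1]$, and $w(1)\le\frac2\mu(1-\sqrt{1-\sigma})$. Now use (2.3) and let $d\to\infty$. □

## 3. Newton's Method and Its Convergence Radius

Let $R>0$, and let $L$ be nonnegative and nondecreasing on $[0,R)$, with $\int_0^RL(s)\,\mathrm ds\ge1$. Put $L_0=L(0+)$ and $\ell(t)=\int_0^tL(s)\,\mathrm ds$. Define $r_0\in(0,R]$ by $\ell(r_0)=1$, so that $L_0r_0\le1$. For $0<t<r_0$, put
$$\varphi(t)=\frac{\int_0^tsL(s)\,\mathrm ds}{1-\ell(t)},\qquad q_c(t)=\frac{\Theta_c(t,\varphi(t))}t,$$
and set $\varphi(0)=q_c(0)=0$.

**Lemma 3.1.** *The functions $\varphi(t)/t^2$ and $q_c(t)/t$ are nondecreasing on $(0,r_0)$. For finite $c$, the equation $q_c(t)=1$ has a unique root $\rho_c\in(0,r_0)$. The sequence $(\rho_c)$ is nonincreasing, and its limit $\rho_\infty$ is positive. For every $c\le\infty$,*
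$$q_c(t)\le t/\rho_c<1\qquad(0<t<\rho_c).$$

*Proof.* The function $\varphi(t)/t^2=\int_0^1\tau L(\tau t)\,\mathrm d\tau/(1-\ell(t))$ is nondecreasing. So is $q_c(t)/t$, because every term of $\Theta_c(t,h)$ contains the factor $h$. For finite $c$, the function $q_c$ is continuous, tends to $0$ at $0$, and tends to $\infty$ at $r_0$. This gives the root, its uniqueness and the last inequality. Since $q_c\le q_{c+1}$, the roots are nonincreasing.

By Lemma 2.2 and $\varphi(t)=O(t^2)$, we have $q_\infty(t)=O(t)$ as $t\to0$. Hence $\rho_\infty>0$. The inequality for $c=\infty$ follows by passing to the limit. □

The number $\rho_1$ is Wang's radius [4], and $\rho_2$ is the root of (1.3). The following hypothesis is that of [10, Theorem 3.1].

**Definition 3.1.** Let $0<r\le r_0$. A $C^1$ mapping $f:N\to\mathcal N$ satisfies *condition $(\mathrm L_r)$ at $x^*$* if $f(x^*)=0$, the operator $\mathrm df_{x^*}$ is invertible, and the radius Lipschitz condition
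$$\big\|\mathrm df_{x^*}^{-1}(\mathrm df_{x^*\exp U}-\mathrm df_{x^*\exp\tau U})\big\|\le\int_{\tau\|U\|}^{\|U\|}L(s)\,\mathrm ds$$
holds for all $\|U\|<r$ and $\tau\in[0,1]$.

For such a mapping we write
$$F(U)=\mathrm df_{x^*}^{-1}f(x^*\exp U),\qquad A(U)=\mathrm df_{x^*}^{-1}\mathrm df_{x^*\exp U}.$$
We first observe that $(\mathrm L_r)$ restricts the bracket as well as the mapping.

**Proposition 3.1.** *If some mapping $f$ satisfies $(\mathrm L_r)$, then $\|[V,W]\|\le3L_0\|V\|\|W\|$ for all $V,W\in\mathcal N$. If $f$ is $C^2$ near $x^*$, then $\|[V,W]\|\le2L_0\|V\|\|W\|$.*

*Proof.* Let $\|V\|=\|W\|=1$. Near $0$ we have $\|A(U)-I\|\le\ell(\|U\|)$ and, by (2.2), $A(U)=DF(U)J(U)$. If $f$ is $C^2$, then
$$\lim_{s\downarrow0}\frac{A(sV)W-W}s=D^2F(0)(V,W)+\tfrac12[V,W],$$
and this vector has norm at most $L_0$. Exchanging $V$ and $W$ and subtracting proves the second assertion.

In the $C^1$ case we have
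$$DF(U)=I-\tfrac12\operatorname{ad}_U+(A(U)-I)+O(\|U\|^2).$$
Integrate along the loop $U=aV+bW$, where $(a,b)$ runs once around the boundary of $[-\varepsilon,\varepsilon]^2$. The integrals of $DF$ and $I$ vanish. Moreover,
$$\tfrac12\oint[U,\mathrm dU]=4\varepsilon^2[V,W],\qquad\oint\|U\|\,\|\mathrm dU\|\le4\int_{-\varepsilon}^\varepsilon(\varepsilon+|b|)\,\mathrm db=12\varepsilon^2.$$
Hence $4\varepsilon^2\|[V,W]\|\le12\varepsilon^2L(2\varepsilon)+O(\varepsilon^3)$. Let $\varepsilon\to0$. □

Thus, if $L_0>0$, we may always take $\mu\le3L_0$, and $\mu\le2L_0$ for $C^2$ mappings. If $L_0=0$, the algebra is abelian and we may take $c=1$.

The next estimate is Wang's [4]; compare [10, (3.12)].

**Lemma 3.2.** *Let $f$ satisfy $(\mathrm L_r)$, and let $x=x^*\exp U$ with $\|U\|<r$. Then $\mathrm df_x$ is invertible, and $E:=U-\mathrm df_x^{-1}f(x)$ satisfies $\|E\|\le\varphi(\|U\|)$.*

*Proof.* Put $t=\|U\|$. Since $\|A(U)-I\|\le\ell(t)<1$, the operator $A(U)$ is invertible and $\|A(U)^{-1}\|\le(1-\ell(t))^{-1}$. From $F(U)=\int_0^1A(\tau U)U\,\mathrm d\tau$ we get
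$$E=A(U)^{-1}\int_0^1\big(A(U)-A(\tau U)\big)U\,\mathrm d\tau.$$
The integral has norm at most $t\int_0^1\int_{\tau t}^tL(s)\,\mathrm ds\,\mathrm d\tau=\int_0^tsL(s)\,\mathrm ds$. □

**Theorem 3.1.** *Let $N$ have step at most $c$, where $1\le c\le\infty$, and assume (2.1). Let $f$ satisfy $(\mathrm L_r)$ at $x^*$ with $r\le\rho_c$. Let $x_0=x^*\exp U_0$ with $0<t:=\|U_0\|<r$. Then the sequence (1.1) is well defined and converges quadratically to $x^*$. More precisely, $q_c(t)<1$ and $x_k=x^*\exp U_k$, where*
$$\|U_{k+1}\|\le q_c(\|U_k\|)\|U_k\|\le\frac{q_c(t)}t\|U_k\|^2,\qquad\|U_k\|\le q_c(t)^{2^k-1}\,t. \tag{3.1}$$

*Proof.* Suppose that $x_k=x^*\exp U_k$ with $\|U_k\|\le t$, and let $E_k$ be given by Lemma 3.2. Then $x_{k+1}=x^*\exp U_k\exp(E_k-U_k)$. By Lemmas 2.1 and 3.1, we have $x_{k+1}=x^*\exp U_{k+1}$ with
$$U_{k+1}=H(U_k,E_k), \tag{3.2}$$
and
$$\|U_{k+1}\|\le\Theta_c\big(\|U_k\|,\varphi(\|U_k\|)\big)=q_c(\|U_k\|)\|U_k\|\le\frac{q_c(t)}t\|U_k\|^2\le t.$$
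Both assertions in (3.1) follow by induction. □

**Remark 3.1.** Take $c=2$ and $\mu=1$, as in [10], and put $D=1-\ell(t)\le1$. Then $(1+\frac t2)(D-\frac t2)<D$. Comparison with (1.2) gives $q_2\le q$ on $(0,r_1]$, with strict inequality wherever $q>0$. Hence $\rho_2>r_1$ for every $L$, and (3.1) also sharpens both error estimates of [10, Theorem 3.1].

On a two-step group, the bracket term created by one iteration is central, so it does not enter the bracket of the next iteration. This leads to a finer majorant. For $0<t<r_0$, put $t_0=h_{-1}=t$ and, as long as $t_k<r_0$,
$$h_k=\varphi(t_k),\qquad t_{k+1}=h_k\Big(1+\frac\mu2h_{k-1}\Big). \tag{3.3}$$
We write $t_k(t)$ to show the dependence on $t$. For $\rho_2<r\le r_0$, define
$$\rho^*(r)=\sup\{t:\ t_k(t)<r\text{ for all }k\ge0\}.$$

**Theorem 3.2.** *Let $N$ have step at most $2$, assume (2.1), and let $f$ satisfy $(\mathrm L_r)$ at $x^*$. Let $x_0=x^*\exp U_0$ with $t=\|U_0\|>0$.*

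*(i) If $t_0,\dots,t_{n-1}<r$, then $x_1,\dots,x_n$ are well defined, and $x_k=x^*\exp U_k$ with $\|U_k\|\le t_k$ for $k\le n$.*

*(ii) If $r>\rho_2$, then $\rho_2<\rho^*(r)<r$. For $t<\rho^*(r)$, the sequence (1.1) is well defined and*
$$\|U_k\|\le r\big(t/\rho^*(r)\big)^{2^k},\qquad k\ge0.$$

*Proof.* (i) We show by induction that $\|U_k\|\le t_k$ and $\|\operatorname{ad}_{U_k}\|\le\mu h_{k-1}$. Both hold for $k=0$. If they hold for some $k<n$, then $\|E_k\|\le h_k$ by Lemma 3.2, and (3.2) reads
$$U_{k+1}=E_k+\tfrac12[U_k,E_k]. \tag{3.4}$$
So $\|U_{k+1}\|\le t_{k+1}$. Since $[U_k,E_k]$ is central, $\operatorname{ad}_{U_{k+1}}=\operatorname{ad}_{E_k}$, which has norm at most $\mu h_k$.

(ii) Since $h_{k-1}\le t_k$, we have $t_{k+1}\le q_2(t_k)t_k$. So the sequence is nonincreasing once it falls below $\rho_2$. For $t=\rho_2$ we have $t_1=\rho_2$ and $0<h_1=h_0<\rho_2$, whence $t_2<\rho_2$. By continuity, $t_0,t_1<r$ and $t_2<\rho_2$ for $t$ slightly larger than $\rho_2$. Thus $\rho^*(r)>\rho_2$. On the other hand, $t_1(t)=tq_2(t)>r$ for $t$ close to $r$, so $\rho^*(r)<r$.

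For $0<a\le1$, Lemma 3.1 gives $\varphi(as)\le a^2\varphi(s)$. By induction in (3.3),
$$t_k(at')\le a^{2^k}t_k(t') \tag{3.5}$$
whenever the right side is defined. Take $t'>t$ such that $t_k(t')<r$ for all $k$. Then $t_k(t)\le(t/t')^{2^k}r<r$. Let $t'$ tend to $\rho^*(r)$, and apply (i). □

## 4. Optimality of the Convergence Radius

In Banach spaces, optimality is proved by a scalar function whose Newton sequence has period two [3, 4]. A scalar example cannot detect the bracket. We need $U_k$ and $E_k$ to be noncommuting, with asymptotic equality in Lemma 3.2, while the Lipschitz condition holds on every ray. We first write down a mapping with the right values on the relevant rays. We then correct its transversal derivatives there.

In this section $N$ is connected, simply connected and nilpotent, $x^*$ is the identity, and $r\in(0,r_0]$ is fixed. We take $f=F\circ\log$ with $F\in C^\infty(\mathcal N,\mathcal N)$. By (2.2),
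$$\mathrm df_{\exp U}=A_F(U):=DF(U)J(U).$$
For a function $\Lambda$ on $(0,r)$, we call $F$ *$\Lambda$-admissible* if $F(0)=0$, $DF(0)=I$ and
$$\|\partial_sA_F(sv)\|\le\Lambda(s)\qquad(\|v\|=1,\ 0<s<r).$$
If $F$ is $L$-admissible, then $f$ satisfies $(\mathrm L_r)$. For a vector $Q$ and a linear functional $\lambda$, we write $Q\otimes\lambda$ for the operator $W\mapsto\lambda(W)Q$.

**Lemma 4.1.** *Let $F$ be $\Lambda$-admissible and let $\|u\|=1$. Let $M:\mathbb R\to\operatorname{End}(\mathcal N)$ be smooth, with*
$$M(0)=I,\qquad M(s)u=A_F(su)u\ \ (s\ge0),\qquad\|M'(s)\|\le\Lambda(s)\ \ (0<s<r).$$
*Then, for every $\varepsilon>0$, there is a $(\Lambda+\varepsilon)$-admissible mapping $\widetilde F$ such that:*

*(a) $\widetilde F(su)=F(su)$ and $A_{\widetilde F}(su)=M(s)$ for $s\ge\varepsilon$;*

*(b) $\widetilde F=F$ near the ray $\{sv:s\ge0\}$ whenever $\|v\|=1$ and $\|v-u\|\ge\varepsilon$.*

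*Proof.* We use the standard logarithmic cutoff. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le1$, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[0,\infty)$. For $\delta>0$, put $\chi_\delta(s)=\chi(\delta\ln(s/\delta))$ for $s>0$, and $\chi_\delta(0)=1$. Then $\chi_\delta$ equals $1$ near $0$, vanishes on $[\delta,\infty)$, and satisfies $|s\chi_\delta'(s)|\le\delta$.

For $s\ge0$, put
$$\widehat M(s)=\chi_\delta(s)A_F(su)+(1-\chi_\delta(s))M(s).$$
Since $A_F(su)-M(s)=O(s)$, we have $\|\widehat M'\|\le\Lambda+C\delta$ on $(0,r)$, with $C$ independent of $\delta$. Fix $\delta<\varepsilon$ with $C\delta\le\varepsilon/2$, and put
$$K(s)=\big(\widehat M(s)-A_F(su)\big)J(su)^{-1}.$$
This function vanishes near $0$, and we extend it by zero to $s<0$. Since $J(su)u=u$, we have $K(s)u=0$.

Choose a linear functional $\lambda$ with $\lambda(u)=1$, and put $P=I-u\otimes\lambda$. Then $K(s)P=K(s)$. Let $|\cdot|$ be a Euclidean norm on $\mathcal N$. For small $\eta>0$ and $\lambda(U)>0$, define
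$$\omega(U)=\chi_\eta\Big(\frac{|PU|}{\lambda(U)}\Big),\qquad\widetilde F(U)=F(U)+\omega(U)K(\lambda(U))PU.$$
Put $\widetilde F=F$ where $\lambda\le0$. The mapping $\widetilde F$ is smooth and equals $F$ near $\{\lambda\le0\}$. For $s>0$ we have $\widetilde F(su)=F(su)$ and $A_{\widetilde F}(su)=\widehat M(s)$. This proves (a).

Let $\|v\|=1$. Unless $\lambda(v)>0$ and $|Pv|\le\eta\lambda(v)$, the two mappings agree near the ray through $v$. In the remaining case,
$$\lambda(v)=1+O(\eta),\qquad v-u=O(\eta),\qquad|Pv|\,\|D\omega(v)\|=O(\eta),$$
where the last estimate follows from $|s\chi_\eta'(s)|\le\eta$. In particular, (b) holds for small $\eta$.

It remains to check admissibility along such a ray. Since $\omega$ is homogeneous of degree zero,
$$\begin{aligned}D(\widetilde F-F)(sv)={}&\omega(v)K(s\lambda(v))+s\,\omega(v)\big(K'(s\lambda(v))Pv\big)\otimes\lambda\\&+\big(K(s\lambda(v))Pv\big)\otimes D\omega(v).\end{aligned}$$
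From here on, $O(\eta)$ refers to the $C^1$ norm in $s\in[0,r]$, uniformly in $v$. The last two terms above are $O(\eta)$. Since $K$, $J$ and $A_F$ are smooth and independent of $\eta$,
$$K(s\lambda(v))J(sv)=K(s)J(su)+O(\eta)=\widehat M(s)-A_F(sv)+O(\eta).$$
Therefore
$$A_{\widetilde F}(sv)=(1-\omega(v))A_F(sv)+\omega(v)\widehat M(s)+O(\eta).$$
Differentiating in $s$ gives $\|\partial_sA_{\widetilde F}(sv)\|\le\Lambda(s)+\varepsilon$ for small $\eta$. □

To make room for the loss $\varepsilon$, we shrink the data slightly. Assume $L_0>0$, let $0<\theta<1$, and put $\nu=\theta\mu$. Extend $L$ by zero to the negative half-line. Let $L_\theta$ be the convolution of $s\mapsto\theta L(\min\{s,\theta r_0\})$ with a smooth probability density supported in $(0,1-\theta)$. Then $L_\theta$ is smooth and nondecreasing, and it vanishes on $(-\infty,0]$. On $(0,r_0)$ we have $L_\theta\le\theta L$, and $L_\theta\to L$ almost everywhere as $\theta\to1$. Put
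$$\ell_\theta(t)=\int_0^tL_\theta(s)\,\mathrm ds,\qquad m_\theta(t)=\int_0^t\ell_\theta(s)\,\mathrm ds,\qquad\varphi_\theta(t)=\frac{t\ell_\theta(t)-m_\theta(t)}{1-\ell_\theta(t)}.$$
The last numerator equals $\int_0^tsL_\theta(s)\,\mathrm ds$. Hence $\varphi_\theta\to\varphi$ locally uniformly on $[0,r_0)$.

Two observations will be used in both constructions below.

*The Newton step.* Let $0<t<r_0$, $\lambda(u)=1$ and $\lambda(Q)=-1$. Suppose that
$$F(tu)=tu+m_\theta(t)Q,\qquad A_F(tu)=I+\ell_\theta(t)\,Q\otimes\lambda.$$
Then $A_F(tu)$ is invertible and maps $Q$ to $(1-\ell_\theta(t))Q$. Hence the vector $E$ at the point $\exp(tu)$ is
$$E=A_F(tu)^{-1}\big(tA_F(tu)u-F(tu)\big)=\varphi_\theta(t)Q. \tag{4.1}$$

*Closing an orbit.* Suppose that $x_0,\dots,x_{n-1}\in C_r(x^*)$ and $\|\log x_n\|>r$. Change $f$ smoothly in a neighbourhood of $x_n$ disjoint from $C_r(x^*)$, so that $\mathrm df_{x_n}=I$ and $f(x_n)=-\log(x_n^{-1}x_0)$. This affects neither $(\mathrm L_r)$ nor $x_0,\dots,x_n$, and it gives $x_{n+1}=x_0$. The Newton sequence is then periodic and nonconstant.

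By an *example of step at most $c$* we mean a connected, simply connected nilpotent group of step at most $c$, a norm satisfying (2.1), a $C^\infty$ mapping satisfying $(\mathrm L_r)$, and an initial point $x_0\in C_r(x^*)$.

**Theorem 4.1.** *Assume either that $c=2$ and $0<\mu\le2L_0$, or that $3\le c\le\infty$ and $0<\mu\le\frac32L_0$.*

*(i) If $\rho_c<r\le r_0$, there is an example of step at most $c$ whose Newton sequence has period two.*

*(ii) If $0<t<r\le\rho_c$, then the supremum of $\|U_1\|$ over all examples of step at most $c$ with $\|U_0\|=t$ equals $q_c(t)\,t$.*

*Thus neither the radius $\rho_c$ nor the function $q_c$ in Theorem 3.1 can be improved. For $c=2$, the three-dimensional Heisenberg group suffices.*

*Proof.* For $2\le d<\infty$, put $\Psi_d(z)=\sum_{n=1}^{d-1}n|\beta_n|z^{n-1}$. We claim that, if $0<t<r$ and
$$\mu\Psi_d(\mu r)\le L_0, \tag{4.2}$$
then there are examples with Lie algebra $\mathcal F_d$ and $\|U_0\|=t$ in which $\|U_1\|$ is arbitrarily close to $q_d(t)t$.

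Give $\mathcal F_d$ the norm $\|\cdot\|_\nu$, which satisfies (2.1). Let $\xi(U)$ and $\zeta(U)$ be the coefficients of $X$ and $Y$ in $U$, and put
$$F(U)=U+m_\theta(\xi(U))Y.$$
Since $\xi$ vanishes on brackets, $A_F(U)=J(U)+\ell_\theta(\xi(U))\,Y\otimes\xi$. For unit vectors $v,W$ we therefore have
$$\partial_sA_F(sv)W=\sum_{n=1}^{d-1}n\beta_ns^{n-1}\operatorname{ad}_v^nW+L_\theta(s\xi(v))\,\xi(v)\xi(W)\,Y.$$
Put $p=|\xi(v)\xi(W)|$. We have $\|v-\xi(v)X\|_\nu=1-|\xi(v)|$, and likewise for $W$. Expanding the bracket and using $[X,X]=0$ gives $\|[v,W]\|_\nu\le\nu(1-p)$. Hence, by (4.2),
$$\|\partial_sA_F(sv)W\|_\nu\le(1-p)\,\nu\Psi_d(\nu s)+pL_\theta(s)\le\theta L(s),\qquad0<s<r.$$
So $F$ is $\theta L$-admissible.

The functional $\lambda=\xi-\zeta$ has norm one, with $\lambda(X)=1$ and $\lambda(Y)=-1$. Apply Lemma 4.1 with
$$u=X,\qquad M(s)=I+\ell_\theta(s)\,Y\otimes\lambda,\qquad\varepsilon=\min\{t,(1-\theta)L_0\}.$$
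The resulting mapping is $L$-admissible. For $U_0=tX$, formulas (4.1) and (3.2) give $U_1=H(tX,\varphi_\theta(t)Y)$. Thus
$$\|U_1\|_\nu=\sum_{i+j\le d}b_{ij}\nu^{i+j-1}t^i\varphi_\theta(t)^j\longrightarrow q_d(t)\,t\qquad(\theta\to1).$$
This proves the claim.

We now check (4.2). For $d=2$ it says $\mu\le2L_0$, whatever the value of $r$. It also holds for every $d$ if $\mu\le\frac32L_0$ and $r\le\rho_2$. Indeed, (1.3) and $L\ge L_0$ on $(0,r_0)$ give $L_0\rho_2(3+\mu\rho_2/2)\le2$. So $z=\mu\rho_2$ satisfies $z(3+z/2)\le3$, and hence $z\le\sqrt{15}-3<0.9$. Finally,
$$\Psi_d(0.9)\le\frac12+\frac{0.9}6+\frac23\sum_{n\ge4}n(0.15)^{n-1}<0.662<\frac23.$$

Assertion (ii) follows from Theorem 3.1 and the claim, with $d=c$, or with $d\to\infty$ if $c=\infty$.

For (i), take $d=2$ if $r>\rho_2$. Otherwise $c\ge3$, and we take a finite $d\le c$ with $\rho_d<r$. In both cases (4.2) holds, and $q_d(t)t>r$ for $t<r$ close to $r$. The claim gives an example with $\|U_1\|>r$. Closing the orbit completes the proof. □

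The next theorem shows that the finer majorant (3.3) is sharp at all iterations simultaneously.

**Theorem 4.2.** *Assume that $0<\mu\le\frac23L_0$.*

*(i) Let $n\ge1$ and $t_0(t),\dots,t_{n-1}(t)<r$. There are examples on the three-dimensional Heisenberg group with $\|U_0\|=t$ in which $(\|U_1\|,\dots,\|U_n\|)$ is arbitrarily close to $(t_1(t),\dots,t_n(t))$.*

*(ii) Let $\rho_2<r\le r_0$. There are examples on that group with $\|U_0\|$ arbitrarily close to $\rho^*(r)$ whose Newton sequences are periodic and nonconstant.*

*Proof.* (i) Let $[X,Y]=\nu Z$, and give $v=v_1X+v_2Y+v_3Z$ the norm $|v_1|+|v_2|+|v_3|$. Put
$$\lambda_0(v)=v_1-v_3,\qquad\lambda_1(v)=v_2+v_3,\qquad Q_0=Y,\qquad Q_1=X,$$
and
$$F(U)=U+m_\theta(\lambda_0(U))Q_0+m_\theta(\lambda_1(U))Q_1.$$

We first show that $F$ is $\theta L$-admissible. For $\|v\|=1$, put $p_i=\max\{\lambda_i(v),0\}$. Then
$$p_0\le1-|v_2|,\qquad p_1\le1-|v_1|,\qquad p_0+p_1\le1.$$
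The last inequality holds because $p_0+p_1=v_1+v_2$ when both terms are positive. We have
$$A_F(sv)W=W+\tfrac s2[v,W]+\sum_{i=0}^1\ell_\theta(sp_i)\,\lambda_i\big(W+\tfrac s2[v,W]\big)Q_i.$$
Differentiate, and use $\|\lambda_i\|=1$ and $\ell_\theta(sp_i)\le sp_iL_\theta(s)$. This gives
$$\|\partial_sA_F(sv)W\|\le\big(\tfrac12+sL_\theta(s)\big)\|[v,W]\|+L_\theta(s)\sum_{i=0}^1p_i|\lambda_i(W)|. \tag{4.3}$$
For $0<s<r$ we have $L_0s\le1$, so
$$\nu\big(\tfrac12+sL_\theta(s)\big)\le\theta\big(\tfrac13L_0+\tfrac23L(s)\big)\le\theta L(s).$$
For $W=X$ we have $\|[v,X]\|=\nu|v_2|$, so the right side of (4.3) is at most $\theta L(s)(|v_2|+p_0)\le\theta L(s)$. For $W=Y$ it is at most $\theta L(s)(|v_1|+p_1)\le\theta L(s)$. For $W=Z$ it equals $L_\theta(s)(p_0+p_1)\le\theta L(s)$. These three vectors determine the $\ell^1$ operator norm, so $F$ is $\theta L$-admissible.

Consider the cones
$$S_0=\{v_1\ge0,\ v_2=0,\ v_3\le0\},\qquad S_1=\{v_1=0,\ v_2\ge0,\ v_3\ge0\},$$
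which meet only at $0$, and the functional $\lambda=\lambda_0-\lambda_1+v_3$, that is, $\lambda(v)=v_1-v_2-v_3$. It has norm one. For a unit vector $u\in S_i$ and $s\ge0$,
$$F(su)=su+m_\theta(s)Q_i,\qquad(-1)^i\lambda(u)=1,\qquad(-1)^i\lambda(Q_i)=-1.$$
So Lemma 4.1 applies on the ray through $u$, with $M_i(s)=I+(-1)^i\ell_\theta(s)\,Q_i\otimes\lambda$.

Define $t_k^\theta$ and $h_k^\theta$ by (3.3), with $\varphi_\theta,\nu$ in place of $\varphi,\mu$ and with the same initial value $t$. Then $t_k^\theta\to t_k$ for $k\le n$ as $\theta\to1$. In particular, $0<t_k^\theta<r$ for $k<n$ and $\theta$ close to $1$. Put
$$U_k=\begin{cases}h_{k-1}^\theta X-(t_k^\theta-h_{k-1}^\theta)Z\in S_0,&k\text{ even},\\[2pt] h_{k-1}^\theta Y+(t_k^\theta-h_{k-1}^\theta)Z\in S_1,&k\text{ odd}.\end{cases}$$
Then $\|U_k\|=t_k^\theta$.

Apply Lemma 4.1 successively to the distinct rays through $U_0,\dots,U_{n-1}$. Choose $\varepsilon$ smaller than $(1-\theta)L_0/n$, than each of $t_0^\theta,\dots,t_{n-1}^\theta$, and than the distances between the distinct unit directions. By part (b) of the lemma, no modification affects the other chosen rays. The final mapping is $L$-admissible.

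By (4.1), the vector $E$ at $\exp U_k$ is $h_k^\theta Y$ for even $k<n$ and $h_k^\theta X$ for odd $k<n$. By (3.4), the logarithm of the next iterate is, respectively,
$$h_k^\theta Y+\tfrac\nu2h_{k-1}^\theta h_k^\theta Z\qquad\text{or}\qquad h_k^\theta X-\tfrac\nu2h_{k-1}^\theta h_k^\theta Z.$$
In both cases this is $U_{k+1}$. Letting $\theta\to1$ proves (i).

(ii) Let $\rho^*(r)<t<r$, and let $n$ be the first index with $t_n(t)\ge r$. Increase $t$ slightly. By continuity $t_0,\dots,t_{n-1}$ remain below $r$, and by (3.5) we now have $t_n>r$. Part (i) gives an example with $x_0,\dots,x_{n-1}\in C_r(x^*)$ and $\|U_n\|>r$. Closing the orbit proves (ii). □

**Remark 4.1.** Let $L_0>0$, and let $\mu>0$ be arbitrary. By Proposition 3.1 and Theorems 3.1 and 4.1, the optimal radius for $C^2$ mappings on two-step groups satisfying (2.1) is the root of (1.3) with $\mu$ replaced by $\min\{\mu,2L_0\}$. We do not claim optimality for mappings that are only $C^1$ when $\mu>2L_0$, nor for $c\ge3$ when $\mu>\frac32L_0$.

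## 5. Applications

### 5.1. The classical Lipschitz condition

Let $L>0$ be constant. Then $r_0=1/L$ and $\varphi(t)=Lt^2/(2(1-Lt))$.

**Corollary 5.1.** *Let $f$ satisfy $(\mathrm L_r)$ at $x^*$ with constant $L>0$. Newton's method converges quadratically to $x^*$ from every point of $C_r(x^*)$ in each of the following cases:*

*(i) $N$ has step at most $2$, (2.1) holds, and $r\le\dfrac4{3L+\sqrt{9L^2+4\mu L}}$;*

*(ii) $N$ has step at most $2$, $f$ is $C^2$, the norm is arbitrary, and $r\le\dfrac{\sqrt{17}-3}{2L}$;*

*(iii) $N$ is any Lie group, the norm is arbitrary, and $r\le\dfrac2{5L}$.*

*The bound in (ii) is optimal. The bound in (i) is optimal when $\mu\le2L$.*

*Proof.* Equation (1.3) becomes $\mu Lt^2+6Lt-4=0$, which gives (i). For (ii), take $\mu=2L$ by Proposition 3.1. Optimality follows from Theorem 4.1.

For (iii), take $\mu=3L$ and $t=2/(5L)$. Then $\varphi(t)/t=1/3$, and Lemma 2.2 applies with $\sigma=(e^{6/5}-1)/3<0.78$. It gives $\Theta_\infty(t,\varphi(t))<0.36/L<t$. Hence $\rho_\infty\ge t$. □

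**Remark 5.1.** The radius in [10, Corollary 4.1] is $4/\big(3L+1+\sqrt{(3L+1)^2+4L}\big)$. For $\mu=1$, the two radii compare as follows.

| $L$ | radius in [10] | optimal radius $\rho_2$ |
|---|---|---|
| $1/2$ | $0.7446$ | $1.1231$ |
| $1$ | $0.4721$ | $0.6056$ |
| $2$ | $0.2749$ | $0.3166$ |

For general Lie groups, part (iii) improves the radius $1/(4L)$ of [5, Corollary 3.4], as quoted in [10, Remark 4.1].

### 5.2. The $\gamma$-condition

Let $\gamma>0$ and $\gamma r<1$. Let $f$ be $C^2$, with $f(x^*)=0$ and $\mathrm df_{x^*}$ invertible. As in [10, Definition 4.1], $f$ satisfies the *$\gamma$-condition on $C_r(x^*)$* if
$$\|\mathrm df_{x^*}^{-1}\mathrm d^2f_{x^*\exp U}\|\le\frac{2\gamma}{(1-\gamma\|U\|)^3},\qquad\|U\|<r.$$
Here $\mathrm d^2f_x(W,V)=\frac{\mathrm d}{\mathrm d\tau}\big|_{\tau=0}\mathrm df_{x\exp\tau V}(W)$. For $r\le r_0$, integration along rays gives $(\mathrm L_r)$ with $L(s)=2\gamma/(1-\gamma s)^3$. For this function,
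$$L_0=2\gamma,\qquad r_0=\frac{2-\sqrt2}{2\gamma},\qquad\varphi(t)=\frac{\gamma t^2}{1-4\gamma t+2\gamma^2t^2},\qquad q_2(t)=\frac{\gamma t(1+\mu t/2)}{1-4\gamma t+2\gamma^2t^2}.$$

**Corollary 5.2.** *Let $f$ satisfy the $\gamma$-condition on $C_r(x^*)$. Newton's method converges quadratically to $x^*$ from every point of $C_r(x^*)$ in each of the following cases:*

*(i) $N$ has step at most $2$, (2.1) holds, and $r\le2/\big(5\gamma+\sqrt{17\gamma^2+2\mu\gamma}\big)$;*

*(ii) $N$ has step at most $2$, the norm is arbitrary, and $r\le1/(5\gamma)$;*

*(iii) $N$ is any Lie group, the norm is arbitrary, and $r\le1/(6\gamma)$.*

*Proof.* Solving $q_2(t)=1$ gives (i). By Proposition 3.1 we may take $\mu=4\gamma$, which gives (ii). With this $\mu$ and $t=1/(6\gamma)$, Lemma 2.2 applies with $\sigma=\frac37(e^{2/3}-1)<0.41$. It gives $\Theta_\infty(t,\varphi(t))<0.12/\gamma<t$, which proves (iii). □

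**Remark 5.2.** The radius in [10, Corollary 4.3] is $2/\big(5\gamma+\frac12+\sqrt{17\gamma^2+3\gamma+\frac14}\big)$. For every $\gamma$, this is smaller than the radius in (i) with $\mu=1$. The examples of Section 4 need not satisfy the $\gamma$-condition, so we do not claim that Corollary 5.2 is optimal.

### 5.3. Approximate zeros

We call $x_0=x^*\exp U_0$ an *approximate zero* of $f$ if the sequence (1.1) is well defined and $x_k=x^*\exp U_k$ with $\|U_k\|\le(\frac12)^{2^k-1}\|U_0\|$ for all $k$.

**Corollary 5.3.** *Let $N$ have step at most $2$, and let $f$ satisfy the $\gamma$-condition on $C_r(x^*)$. Every point of $C_r(x^*)$ is an approximate zero if (2.1) holds and*
$$r\le\frac1{3\gamma+\sqrt{7\gamma^2+\mu\gamma}}.$$
*For an arbitrary norm, the same is true if $r\le(\sqrt{11}-3)/(2\gamma)$.*

*Proof.* The first bound is the root of $q_2(t)=\frac12$ in $(0,\rho_2)$, so the assertion follows from (3.1). The second bound is the case $\mu=4\gamma$, which Proposition 3.1 permits. □
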